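\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\tra}{\top}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\hold}{\mathsf{H}}
\newcommand{\ave}{\mathsf{K}}
\newcommand{\err}{\mathsf{E}}

\begin{document}

\title{The residual of the generalised continuous algebraic Riccati equation and the cost of sampling\\ in singular LQ optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

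\begin{abstract}
When the input of a singular linear-quadratic (LQ) problem is held constant on intervals of small length $h$, the optimal cost solves a constrained generalised discrete algebraic Riccati equation, whether or not the continuous counterpart of this equation is solvable. We show that the difference between the two cases reappears in the speed at which the sampled cost converges. We consider infinite-horizon problems with a stability requirement and a positive semidefinite cost, for stabilisable systems of order $n$ with no invariant zeros on the imaginary axis. No invertibility is assumed. If the constrained generalised continuous algebraic Riccati equation is solvable, the loss due to sampling is $O(h^2)$. Otherwise it is $h^\alpha\,\Gamma+o(h^\alpha)$, where $\Gamma\neq0$ and $\alpha\in[1/n,1]$ is given explicitly by the principal minors of the Popov function. Every rational number in $(0,1]$ occurs as an exponent. For single-input systems $\alpha=1$, and $\Gamma$ is the Riccati residual at the optimal cost, multiplied by an explicit constant that depends only on the relative degree.
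\end{abstract}

\section{Introduction}

A singular input weight has different consequences in discrete-time and in continuous-time LQ control. In discrete time the optimal cost, when finite, solves the constrained generalised discrete algebraic Riccati equation (CGDARE), see \cite{FN13}. In continuous time the optimal control may contain impulses \cite{HS83,WKS86}. Ferrante and Ntogramatzidis proved in \cite{FN14} that, if the cost can be made finite, impulses are unnecessary whenever the constrained generalised continuous algebraic Riccati equation (CGCARE) has a symmetric solution. They established the converse in \cite{FN16}. In the remaining cases the optimal cost matrix leaves a non-zero residual when it is substituted into the equation.

The two equations are linked by sampling. If the input is held constant on intervals of length $h$, the optimal cost $X_h$ solves a CGDARE, even when the CGCARE has no solution. It is then natural to ask how the family $X_h$ detects the solvability of the CGCARE, and whether the residual measures anything.

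Earlier work answers only part of this question. Trentelman and Stoorvogel \cite{TS95} proved that the optimal sampled-data $H_2$ cost converges to the continuous-time one. For regular LQ problems the loss is known to be of second order in $h$, see \cite{MK71,BB14}. Closest to our setting is \cite{CHQM08}, where the best step-tracking performance of a single-input single-output sampled-data system is computed and its fast-sampling limit is studied. Fractional exponents are familiar from other approximations of singular problems, namely cheap control \cite{SS87} and the growth of minimising sequences \cite{GS08}. To the best of our knowledge, the order of convergence of sampled multivariable singular problems has not been determined.

In this paper we determine this order for all stabilisable systems without imaginary invariant zeros for which the CGCARE is unsolvable, and we show that it is at least two when the CGCARE is solvable. One might expect that spreading each impulse over a few sampling periods always gives a loss of order $h$. This is not so. Take $\dot x_1=u_2$, $\dot x_2=x_1$, with running cost $(u_1+x_1)^2+x_2^2$. A held input $u_1$ cannot cancel the ramp $x_1$, and leaves a mean cost of at least $h^2u_2^2/12$. The hold on one input thus penalises the impulses in the other, and the loss turns out to be of order $h^{1/2}$. Our first main result gives the exponent in general. The second computes the leading coefficient under an independence condition on the Markov parameters, and expresses it through the residual for single-input systems and for problems whose singularity is of first order.

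\medskip
\noindent{\bf Notation.} We write $M^\tra$, $M^*$ and $M^\dagger$ for the transpose, conjugate transpose and Moore--Penrose inverse, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the norm of $L^2=L^2(0,\infty)$. Signals are extended by zero to $t<0$ unless otherwise stated, and $\hat f$ is the Laplace transform of $f$. The space $H^1_0$ consists of the absolutely continuous $g$ with $g,\dot g\in L^2$ and $g(0)=0$. A non-zero rational matrix has \emph{degree} $k$ if its norm is of exact order $|s|^k$ at infinity. It is \emph{stable} if its finite poles have negative real part. The letter $c$ denotes positive constants independent of $h$.

\section{The generalised CARE and its residual}

Consider the system and the performance index
\begin{equation}\label{sys}
\dot x=Ax+Bu,\quad x(0)=x_0,\qquad
J(x_0,u)=\int_0^\infty\begin{bmatrix}x\\u\end{bmatrix}^\tra\Pi\begin{bmatrix}x\\u\end{bmatrix}dt,
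\end{equation}
where $x(t)\in\real^n$, $u(t)\in\real^m$ and
\[
\Pi=\begin{bmatrix}Q&S\\S^\tra&R\end{bmatrix}=\begin{bmatrix}C&D\end{bmatrix}^\tra\begin{bmatrix}C&D\end{bmatrix}\ge0 .
\]
Throughout the paper, $\Sigma=(A,B,\Pi)$ satisfies the following assumptions:
\begin{description}
\item[(A1)] $(A,B)$ is stabilisable;
\item[(A2)] the rank of $\left[\begin{smallmatrix}A-\iu\omega I&B\\C&D\end{smallmatrix}\right]$ is the same for all $\omega\in\real$.
\end{description}
An input is \emph{admissible} if $u,x\in L^2$, which implies $x(t)\to0$. This stability requirement is not imposed in \cite{FN14}. The infimum of $J$ over the admissible inputs is a quadratic form $x_0^\tra X_0\,x_0$.

For $X=X^\tra$, let
\[
Q_X=Q+A^\tra X+XA,\qquad S_X=S+XB,\qquad \Pi_X=\begin{bmatrix}Q_X&S_X\\S_X^\tra&R\end{bmatrix}.
\]
The equation CGCARE($\Sigma$) is
\begin{equation}\label{cgcare}
Q_X-S_XR^\dagger S_X^\tra=0,\qquad \ker R\subseteq\ker S_X .
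\end{equation}
We define the \emph{residual} and the Popov function by
\[
\Delta=Q_{X_0}-S_{X_0}R^\dagger S_{X_0}^\tra,\qquad
\Phi(\omega)=\begin{bmatrix}(\iu\omega I-A)^{-1}B\\I\end{bmatrix}^*\Pi\begin{bmatrix}(\iu\omega I-A)^{-1}B\\I\end{bmatrix}.
\]
The first lemma collects known facts \cite{W71,S83,FN16}. We include the short proof.

\begin{lemma}\label{lemfact}
There holds $\Pi_{X_0}\ge0$. Write $\Pi_{X_0}=[\,C_0\;\;D_0\,]^\tra[\,C_0\;\;D_0\,]$, where $[\,C_0\;\;D_0\,]$ has full row rank $p$, and let
\[
y=C_0x+D_0u,\quad W(s)=C_0(sI-A)^{-1}B+D_0,\quad P(s)=\begin{bmatrix}A-sI&B\\C_0&D_0\end{bmatrix}.
\]
Then:
\begin{description}
\item[(1)] $J(x_0,u)=x_0^\tra X_0x_0+\|y\|^2$ for every admissible $u$;
\item[(2)] $P(s)$ has rank $n+p$ for $\operatorname{Re}s\ge0$, and $\Phi(\omega)=W(\iu\omega)^*W(\iu\omega)$ has normal rank $p$;
\item[(3)] $\Delta=C_0^\tra(I-D_0D_0^\dagger)C_0\ge0$ and $\rank\Delta=p-\rank R$;
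\item[(4)] CGCARE($\Sigma$) has a symmetric solution if and only if $\Delta=0$.
\end{description}
\end{lemma}

\begin{proof}
Replacing $\Pi$ by $\Pi_X$ adds $\frac{d}{dt}(x^\tra Xx)$ to the integrand in (\ref{sys}). For a constant input on $[0,t]$, the cost on $[0,t]$ plus $x(t)^\tra X_0x(t)$ is at least $x_0^\tra X_0x_0$. Differentiating at $t=0$ gives $\Pi_{X_0}\ge0$.

{\bf (1).} Integrate the identity just noted over $[0,\infty)$.

{\bf (2).} Let $[\,\xi^*\;\;\eta^*\,]P(s)=0$ with $\operatorname{Re}s>0$. Then $\eta^*\hat y(s)=\xi^*x_0$ along every admissible trajectory. By (1), $\|y\|$ can be made arbitrarily small for each $x_0$. Hence $\xi=0$, and then $\eta=0$. So $P(s)$ has rank $n+p$ in the open right half-plane, and therefore at all but finitely many points. The Hermitian forms of $\Pi$ and $\Pi_X$ agree on the complex pairs with $\iu\omega x=Ax+Bu$. Thus $P(\iu\omega)$ has the same kernel as the matrix in (A2), and its rank is $n+p$ for every $\omega$. For the same reason $\Phi$ is unchanged when $\Pi$ is replaced by $\Pi_X$, which gives the factorisation.

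{\bf (3).} We have $R=D_0^\tra D_0$ and $S_{X_0}=C_0^\tra D_0$, and the image of $(I-D_0D_0^\dagger)C_0$ is $(\ima D_0)^\perp$.

{\bf (4).} If $X$ solves (\ref{cgcare}), then $\rank\Pi_X=\rank R$. Hence $p\le\rank R$ by (2), and $\Delta=0$ by (3). If $\Delta=0$, then $X_0$ is a solution, because the kernel condition follows from $\Pi_{X_0}\ge0$.
\end{proof}

If $p=0$, all admissible inputs have the same cost, so we assume $p\ge1$. Let $M_0=D_0$ and $M_j=C_0A^{j-1}B$ for $j\ge1$. Consider the decreasing subspaces $\gU_0=\real^m$ and
\[
\gU_j=\{v\in\real^m:\ v^\tra\Phi(\omega)v=O(\omega^{-2j})\text{ as }\omega\to\infty\}=\ker M_0\cap\dots\cap\ker M_{j-1}.
\]
\emph{From now on we use a basis of the input space that contains a basis of each $\gU_j$.} We call the input $i$ \emph{active} if the $i$-th column of $W$ is non-zero. In that case the column equals
\[
\mu_i\,s^{-d_i}+O(s^{-d_i-1}),\qquad \mu_i\neq0,\quad 0\le d_i\le n .
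\]
By the choice of basis, the vectors $\mu_i$ that have the same relative degree $d_i$ are linearly independent. The integers $d_i$ and the products $\mu_i^\tra\mu_j$ are determined by $\Phi$, so they can also be computed from $(A,B,C,D)$.

For $\gI\subseteq\{1,\dots,m\}$, let $W_\gI$ consist of the columns of $W$ indexed by $\gI$, and let $\Phi_\gI$ be the corresponding principal submatrix of $\Phi$. If $\det\Phi_\gI\not\equiv0$, it is of exact order $\omega^{-2\delta(\gI)}$ at infinity for an integer $\delta(\gI)\ge0$. We set $\delta(\emptyset)=0$; note that $\delta(\{i\})=d_i$. We call $\gI$ \emph{basic} if it has $p$ elements and $\det\Phi_\gI\not\equiv0$. The exponent that governs sampling is
\begin{equation}\label{alpha}
\alpha=\max_{\gI\text{ basic}}\ \min_{i\in\gI}\ \frac{1+d_i}{1+e_i(\gI)},\qquad e_i(\gI)=\delta(\gI)-\delta(\gI\setminus\{i\}).
\end{equation}

\begin{lemma}\label{leminv}
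\begin{description}
\item[(1)] If $\gI$ is basic, the row of $W_\gI^{-1}$ indexed by $i\in\gI$ has degree $e_i(\gI)\ge d_i$. Hence $0<\alpha\le1$. If $\Delta=0$, then $\alpha=1$.
\item[(2)] Let $\gI$ be basic, and set $e_i=e_i(\gI)$ for $i\in\gI$ and $e_i=0$ otherwise. There is a stable rational matrix $Z$ with
\begin{equation}\label{eqZ}
P(s)Z(s)=-\diag\big(I_n,(s+1)^{-1}I_p\big),
\end{equation}
whose row $n+i$ has degree at most $e_i-1$ for $i=1,\dots,m$.
\end{description}
\end{lemma}

\begin{proof}
{\bf (1).} At $s=\iu\omega$, the squared norm of this row is the diagonal entry $\det\Phi_{\gI\setminus\{i\}}/\det\Phi_\gI$ of $\Phi_\gI^{-1}$. The product of the row with the $i$-th column of $W$ is $1$, so $e_i(\gI)\ge d_i$. If $\Delta=0$, the $\rank R=p$ inputs with $d_i=0$ form a basic set for which all $e_i(\gI)$ vanish.

{\bf (2).} For data $\hat f$ and $\hat g$, set $\hat u_\gI=-W_\gI^{-1}(C_0(sI-A)^{-1}\hat f+\hat g)$, set the other inputs to zero, and let $\hat x=(sI-A)^{-1}(B\hat u+\hat f)$. The map from $(\hat f,(s+1)\hat g)$ to $(\hat x,\hat u)$ is a rational solution $Z_1$ of (\ref{eqZ}) with the required degrees, but it need not be stable.

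By Lemma \ref{lemfact} and the Smith form, there is a unimodular polynomial matrix $V$ such that $PV=[\,P_1\;\;0\,]$, with $P_1$ square and $P_1^{-1}$ stable. Equation (\ref{eqZ}) determines the first $n+p$ rows of $V^{-1}Z$, which are stable, and leaves the other rows free. Replace these other rows of $V^{-1}Z_1$ by truncations of their Laurent expansions at infinity in powers of $s+1$. This gives a stable solution $Z$. If enough terms are kept, $Z-Z_1$ is strictly proper.
\end{proof}

\begin{remark}
Suppose $p=m$. The optimal distributional control has transform $-W^{-1}C_0(sI-A)^{-1}x_0$. Since $[\,sC_0(sI-A)^{-1}\;\;W\,]$ has full row rank at infinity, multiplying $W^{-1}$ by it preserves row degrees. Thus, for generic $x_0$, the integer $e_i$ is the order of the impulse in the $i$-th input: $0$ for no impulse, $1$ for a Dirac delta, $2$ for its derivative, and so on. Formula (\ref{alpha}) compares this order with the relative degree of the same input.
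\end{remark}

\section{The sampled-data LQ problem}

An input is \emph{held} if it is constant on each interval $[kh,(k+1)h)$. We denote by $x_0^\tra X_h\,x_0$ the infimum of $J$ over the admissible held inputs. By Lemma \ref{lemfact},
\begin{equation}\label{loss}
x_0^\tra(X_h-X_0)\,x_0=\inf\{\|y\|^2:\ u\text{ admissible and held}\}.
\end{equation}
Let $(\hold u)(t)=u(kh)$ for $kh\le t<(k+1)h$, and let $(\ave u)(t)=h^{-1}\int_{t-h}^tu$. In what follows $h\le1$ is sufficiently small. The next lemma shows in particular that $X_h$ is finite.

\begin{lemma}\label{lemfb}
For every $x_0$ and every $f\in L^2$ there is a held input $u$ such that the solution of $\dot x=Ax+Bu+f$, $x(0)=x_0$, satisfies $\|x\|+\|u\|\le c\,(|x_0|+\|f\|)$.
\end{lemma}

\begin{proof}
Let $A+BF$ be Hurwitz and take $u=F\,\hold x$, so that $\dot x=(A+BF)x+BF(\hold x-x)+f$. For the $L^2$ norms on $[0,T]$ we have $\|\hold x-x\|\le h\|\dot x\|$. Hence $\|x\|+\|\dot x\|\le c\,(|x_0|+\|f\|+h\|\dot x\|)$, with $c$ independent of $T$. For small $h$ the last term is absorbed by the left-hand side.
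\end{proof}

Define
\[
A_h=e^{Ah},\quad B_h=\int_0^he^{At}B\,dt,\quad
\Pi_h=\int_0^h\begin{bmatrix}A_t&B_t\\0&I\end{bmatrix}^\tra\Pi\begin{bmatrix}A_t&B_t\\0&I\end{bmatrix}dt .
\]
Bellman's equation for $X_h$ is the CGDARE of the triple $(A_h,B_h,\Pi_h)$. In particular $X_h$ satisfies
\begin{equation}\label{lmi}
\Pi_h+[\,A_h\;\;B_h\,]^\tra X\,[\,A_h\;\;B_h\,]-\diag(X,0)\ge0 .
\end{equation}
Summing (\ref{lmi}) along admissible held trajectories shows that $X_h$ is its largest symmetric solution.

To convert an input into a held one, we use the polynomial reproduction property of B-splines \cite{Sch73,SF73}. Let $\beta_k$ be the $k$-fold convolution power of the indicator function of $[0,1)$.

\begin{lemma}\label{lemhold}
There are causal linear operators $\err_0,\dots,\err_n$, acting componentwise, such that $\err_0=\hold\ave^{n+1}-\ave^{n+2}$ and, for $u\in H^1_0$,
\[
\frac{d}{dt}\,\err_{j}u=\err_{j-1}u\quad(1\le j\le n),\qquad \|\err_ju\|\le c\,h^{j+1}\|\dot u\|\quad(0\le j\le n).
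\]
\end{lemma}

\begin{proof}
By scaling we may take $h=1$. The kernel of $\err_0$ is
\[
k_0(t,\theta)=\beta_{n+1}(\lfloor t\rfloor-\theta)-\beta_{n+2}(t-\theta).
\]
It is bounded and supported in $0\le t-\theta\le n+2$. Let $q$ be a polynomial of degree at most $n$, and let $\bar q(a)=\int_a^{a+1}q$. The Fourier transform of $\beta_{n+1}$ has zeros of order $n+1$ at the non-zero multiples of $2\pi$. Poisson summation therefore gives
\[
\sum_{l\in\mathbb Z}\bar q(l)\,\beta_{n+1}(l-\theta)=\int_\real\bar q(a)\,\beta_{n+1}(a-\theta)\,da,
\]
that is, $\int_\real k_0(t,\theta)q(t)\,dt=0$. Consequently the successive primitives $k_1,\dots,k_{n+1}$ of $k_0$ in $t$, taken from $-\infty$, are bounded and supported in the same strip. Let $\err_j$ have kernel $k_j$.

Apply these operators to the constant function $1$ on $\real$. Each $\err_j1$ is periodic, and $\err_01=0$. If $\err_{j-1}1=0$ and $j\le n$, then $\err_j1$ is constant. It is also the derivative of the periodic function $\err_{j+1}1$, so it vanishes. Thus, for $j\le n$,
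\[
|\err_ju(t)|=\Big|\int_\real k_j(t,\theta)\,(u(\theta)-u(t))\,d\theta\Big|\le c\int_{t-n-2}^t|\dot u| ,
\]
and Young's inequality gives the bound.
\end{proof}

\begin{lemma}\label{lemjack}
For all $f\in L^2$ and $g\in H^1_0$ there is a held input $u\in L^2$ such that the solution of $\dot x=Ax+Bu+f$, $x(0)=0$, belongs to $L^2$ and
\[
\|C_0x+D_0u+g\|\le c\,h^\alpha\,(\|f\|+\|g\|+\|\dot g\|).
\]
\end{lemma}

\begin{proof}
Assume $\|f\|+\|g\|+\|\dot g\|=1$ and set $\tau=h^\alpha\ge h$. Let $\gI$ attain the maximum in (\ref{alpha}), and take $e_i$ and $Z$ from Lemma \ref{leminv}. Then
\begin{equation}\label{bal}
h^{d_i+1}\tau^{-e_i}\le\tau\ \text{ for active }i,\qquad h^{n+1}\tau^{-e_i}\le\tau\ \text{ for all }i .
\end{equation}
Fix an integer $\nu$ larger than the degree of $Z$ and than all $e_i$, and define
\[
\begin{bmatrix}\hat z\\ \hat v\end{bmatrix}=(1+\tau s)^{-\nu}Z(s)\begin{bmatrix}\hat f\\(s+1)\hat g\end{bmatrix}.
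\]
Then $z,v\in H^1_0$, and the degree bounds give $\|\dot v_i\|\le c\,\tau^{-e_i}$. Let $\varphi$ be the probability density with transform
\[
\hat\varphi(s)=(1+\tau s)^{-\nu}\Big(\frac{1-e^{-sh}}{sh}\Big)^{n+2}.
\]
By (\ref{eqZ}), the signals $\tilde x=\ave^{n+2}z$ and $\tilde u=\ave^{n+2}v$ satisfy
\[
\dot{\tilde x}=A\tilde x+B\tilde u+\varphi*f,\qquad C_0\tilde x+D_0\tilde u=-\varphi*g .
\]
The mean of $\varphi$ is $O(\tau)$, so $|1-\hat\varphi(s)|\le c\,\tau|s|$ for $\operatorname{Re}s\ge0$. Hence $g-\varphi*g$ and $\zeta(t)=\int_0^t(f-\varphi*f)$ have norm at most $c\,\tau$. Now set
\[
u=\hold\ave^{n+1}v=\tilde u+\err_0v,\qquad x=\tilde x+\zeta+\sum_{j=1}^nA^{j-1}B\,\err_jv .
\]
Both signals are in $L^2$, the input $u$ is held, and $x(0)=0$. Lemma \ref{lemhold} gives
\begin{align*}
\dot x&=Ax+Bu+f-\rho,\qquad \rho=A\zeta+A^nB\,\err_nv,\\
C_0x+D_0u+g&=(g-\varphi*g)+C_0\zeta+\sum_{j=0}^nM_j\,\err_jv .
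\end{align*}
The $i$-th column of $M_j$ vanishes unless $i$ is active and $j\ge d_i$. By Lemma \ref{lemhold} and (\ref{bal}), both $\rho$ and the last right-hand side have norm at most $c\,\tau$. It remains to add to $(x,u)$ the pair that Lemma \ref{lemfb} provides for zero initial state and forcing term $\rho$.
\end{proof}

We are ready to state the first main result. It shows that the loss due to sampling is $O(h^2)$ if CGCARE($\Sigma$) is solvable, and is not even $o(h)$ otherwise.

\begin{theorem}\label{thrate}
Let (A1) and (A2) hold, and let $\alpha$ be given by (\ref{alpha}).
\begin{description}
\item[(1)] There are $c_1,c_2>0$ such that, for all small $h$,
\[
c_1\,h\,\Delta\ \le\ X_h-X_0\ \le\ c_2\,(h^\alpha\Delta+h^{2\alpha}I).
\]
\item[(2)] If CGCARE($\Sigma$) has a symmetric solution, then $X_h=X_0+O(h^2)$.
\item[(3)] If it has none, then
\[
X_h=X_0+h^\alpha\,\Gamma+o(h^\alpha)
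\]
for a non-zero matrix $\Gamma\ge0$. Moreover $\ima\Gamma\subseteq\ima\Delta$, with equality if $\alpha=1$.
\end{description}
\end{theorem}

\begin{proof}
Set $\tau=h^\alpha$.

{\bf (1).} Let $v=-D_0^\dagger C_0x_0$ and $\eta=C_0x_0+D_0v$, so that $|\eta|^2=x_0^\tra\Delta x_0$. Put $x^\circ=x_0e^{-t}$ and $u^\circ=\hold(ve^{-t})$. Let $(x,u)$ be given by Lemma \ref{lemjack} for
\[
f=Ax^\circ+Bu^\circ-\dot x^\circ,\qquad g=\eta\,(e^{-t}-e^{-t/\tau}).
\]
Here $\|f\|\le c|x_0|$ and $\|g\|+\|\dot g\|\le c|\eta|\tau^{-1/2}$. The pair $(x^\circ+x,u^\circ+u)$ is an admissible held trajectory from $x_0$, with output
\[
y=\eta\,e^{-t/\tau}+D_0(u^\circ-ve^{-t})+(C_0x+D_0u+g).
\]
Hence $\|y\|\le c\,(\tau^{1/2}|\eta|+\tau|x_0|)$, and the upper bound follows from (\ref{loss}).

For the lower bound, take any held input and let $q(\theta)=(I-D_0D_0^\dagger)C_0\,x(h\theta)$ for $0\le\theta\le1$. Then $q(0)=\eta$ and $\|y\|^2\ge h\int_0^1|q|^2$. The input is constant on $[0,h)$. By the Cayley--Hamilton theorem, each component of $q$ therefore solves a monic linear differential equation of order $n+1$, whose other coefficients depend only on $A$ and $h$ and tend to zero with $h$. The fundamental solutions normalised at $0$ converge uniformly to $\theta^k/k!$, $0\le k\le n$, so their Gram matrix is uniformly positive definite. Thus $\int_0^1|q|^2\ge c_1|q(0)|^2$.

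{\bf (2).} In this case $\Delta=0$ and $\alpha=1$, by Lemmas \ref{lemfact} and \ref{leminv}.

{\bf (3).} We first prove that $h^{-\alpha}(X_h-X_0)$ converges. The matrix $X_h$ is the largest solution of (\ref{lmi}), whose coefficients are entire functions of $h$, and $\alpha$ is rational. The entries of $h^{-\alpha}(X_h-X_0)$ are therefore definable in the real field with restricted analytic functions. This structure is o-minimal \cite{vdD86}, so every definable function is monotone on some interval $(0,h_0)$. The entries are bounded by (1), and so the limit $\Gamma\ge0$ exists. Part (1) gives $\Gamma\le c_2\Delta$, and also $\Gamma\ge c_1\Delta\ne0$ if $\alpha=1$.

It remains to exclude $\Gamma=0$ when $\alpha<1$. We compare one frequency with its aliases, as is done for shift-invariant spaces in \cite{BDR94}. Suppose $\Gamma=0$. For each coordinate vector $x_0$ choose a nearly optimal held input, and collect the inputs and outputs as the columns of matrices $U(t)$ and $Y(t)$, with $\|Y\|^2=o(\tau)$. Fix $\sigma>0$ larger than the real parts of the eigenvalues of $A$. On the line $\operatorname{Re}s=\sigma$,
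\begin{equation}\label{alias}
s\,\hat Y(s)=s\,C_0(sI-A)^{-1}+W(s)\,s\,\hat U(s),
\end{equation}
and $s\,\hat U(s)=(1-e^{-sh})\sum_kU(kh)e^{-skh}$ has period $2\pi\iu/h$.

Since $\tau/h\to\infty$, the intervals $[1/\tau,2/\tau]+2\pi k/h$ are disjoint. By Plancherel's theorem there is $\omega\in[1/\tau,2/\tau]$ such that
\[
\hat Y(s_k)=o(\tau),\qquad s_k=\sigma+\iu\omega+2\pi\iu k/h,\quad k=0,\dots,n+1 .
\]
Let $V$ be the common value of $s_k\hat U(s_k)$. From (\ref{alias}),
\begin{equation}\label{two}
W(s_0)V=-C_0+o(1),\qquad W(s_k)V=o(\tau/h)\quad(1\le k\le n+1).
\end{equation}
For $k\ge1$ and active $i$, the $i$-th column of $W(s_k)$ divided by $h^{d_i}$ tends to $\mu_i(2\pi\iu k)^{-d_i}$. The limit matrices, stacked over $k=1,\dots,n+1$, have full column rank. Indeed, if the polynomial $\sum_ia_i\mu_iz^{d_i}$ vanishes at $n+1$ points, it vanishes identically, and then all $a_i$ are zero because the $\mu_i$ with equal $d_i$ are independent. The second relation in (\ref{two}) thus shows that, for active $i$, row $i$ of $V$ is $o(w_i)$, where
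\[
w_i=\tau\,h^{-d_i-1}\to\infty .
\]
By the first relation, $W(s_0)[\,-V\;\;I_m\,]$ tends to $[\,C_0\;\;D_0\,]$, which has full row rank. Multiplying $[\,-V\;\;I_m\,]$ on the right by a bounded matrix, we obtain a right inverse $N$ of $W(s_0)$ whose row $i$ is $o(w_i)$ for every active $i$.

Choose a set $\gI$ of $p$ active inputs that maximises $|\det W_\gI(s_0)|\prod_{i\in\gI}w_i$. This set is basic, and we may take it fixed along a sequence $h\to0$. By Cramer's rule, the $(i,j)$ entry of $W_\gI(s_0)^{-1}W(s_0)$ has modulus at most $w_i/w_j$ for active $j$, and is zero for the other $j$. Therefore row $i$ of
\[
W_\gI(s_0)^{-1}=W_\gI(s_0)^{-1}W(s_0)\,N
\]
is $o(w_i)$. By Lemma \ref{leminv}, this row is of exact order $\tau^{-e_i(\gI)}$. It follows that $1+d_i>\alpha\,(1+e_i(\gI))$ for every $i\in\gI$, which contradicts (\ref{alpha}).
\end{proof}

We now turn to the coefficient $\Gamma$. Let $\gS_r$ be the space of $r$-fold integrals, taken from $0$, of functions that are constant on each interval $[k,k+1)$. We recall two facts from \cite{Sch73}. First, $\gS_r$ consists of the sums $\sum_{k\ge0}a_k\beta_{r+1}(t-k)$, and such a sum is bounded if and only if $(a_k)$ is bounded. Second, for $r\ge1$ the Euler--Frobenius polynomial $\sum_{k=0}^{2r}\beta_{2r+2}(k+1)z^k$ has $r$ simple roots $\lambda_1,\dots,\lambda_r$ in $(-1,0)$, and its other roots are their reciprocals. These polynomials also describe the limiting zeros of sampled systems \cite{AHS84,WMNP01}.

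\begin{lemma}\label{lemspline}
For $r\ge1$, the minimum of $\|1+\psi\|^2$ over $\psi\in\gS_r$ is
\begin{equation}\label{kappa}
\kappa_r=\frac12\sum_{l=1}^r\frac{1+\lambda_l}{1-\lambda_l}.
\end{equation}
\end{lemma}

\begin{proof}
Let $q(z)=\sum_{k\ge0}q_kz^k=\prod_l(1-\lambda_l)/(1-\lambda_lz)$, and define on $\real$
\[
Y(t)=1-\int_{-\infty}^t\sum_{k\ge0}q_k\,\beta_r(\theta-k)\,d\theta .
\]
Then $Y-1\in\gS_r$, and $Y$ decays exponentially as $t\to\infty$ because $q(1)=1$. Moreover $Y(t-1)-Y(t)=\sum_kq_k\beta_{r+1}(t-k)$. Put $\gamma_k=\int Y(t)\beta_{r+1}(t-k)\,dt$. Then $\gamma_k-\gamma_{k+1}$ is the coefficient of $z^{k+1}$ in $q(z)a(z)$, where
\[
a(z)=\sum_{j}\beta_{2r+2}(r+1+j)\,z^j=\text{const}\cdot\prod_l(1-\lambda_lz)(1-\lambda_lz^{-1}).
\]
The product $q(z)a(z)$ contains no positive powers of $z$, and $\gamma_k\to0$. Hence $\gamma_k=0$ for $k\ge0$, and $Y$ is orthogonal to every bounded element of $\gS_r$. The elements of $\gS_r\cap L^2$ are bounded, so $Y$ is the minimiser. Orthogonality to $Y-1$ gives
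\[
\|Y\|^2=\int_0^\infty Y\,dt=-\int_0^\infty t\,\dot Y\,dt=\frac r2+q'(1)=\frac r2+\sum_l\frac{\lambda_l}{1-\lambda_l},
\]
which is (\ref{kappa}).
\end{proof}

For example, $\kappa_1=1/\sqrt{12}$ and $\kappa_2=\frac12(1+2\sqrt{2/15})^{1/2}\approx0.658$.

The second main result relates $\Gamma$ to the residual. As in \cite{FN14}, let $\Lambda=Q-SR^\dagger S^\tra$ and $B_2=BT_2$, where the columns of $T_2$ form a basis of $\ker R$. The geometric mean of two positive definite matrices is $M\#N=M^{1/2}(M^{-1/2}NM^{-1/2})^{1/2}M^{1/2}$.

\begin{theorem}\label{thconst}
Let (A1) and (A2) hold, and suppose that CGCARE($\Sigma$) has no symmetric solution.
\begin{description}
\item[(1)] If the vectors $\mu_i$ of the active inputs are linearly independent, then $\alpha=1$ and
\begin{equation}\label{spl}
x_0^\tra\Gamma\,x_0=\min_{\psi_i\in\gS_{d_i}}\Big\|C_0x_0+\sum_i\mu_i\psi_i\Big\|^2 .
\end{equation}
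\item[(2)] If all active inputs have the same relative degree $r$, and in particular if $m=1$, then $r\ge1$ and
\[
X_h=X_0+h\,\kappa_r\,\Delta+o(h).
\]
\item[(3)] If $\Lambda_2=B_2^\tra\Lambda B_2$ is positive definite, then $\alpha=1$ and, with $Q_2=B_2^\tra QB_2$,
\[
\Gamma=\frac1{\sqrt{12}}\,\Delta B_2\,\Lambda_2^{-1}(\Lambda_2\#Q_2)\,\Lambda_2^{-1}B_2^\tra\Delta .
\]
If in addition $S=0$, then $\Gamma=\Delta/\sqrt{12}$.
\end{description}
\end{theorem}

\begin{proof}
{\bf (1).} The active columns of $W$ are independent, so there are $p$ of them and the $\mu_i$ form a basis of $\real^p$. Also $\delta(\gI)=\sum_{i\in\gI}d_i$ for every set of active inputs, so $\alpha=1$.

Fix a positive integer $L$. For a held input, the function $\theta\mapsto y(h\theta)$ on $[0,L]$ is $C_0e^{Ah\theta}x_0$ plus a linear combination of the step responses of the active inputs, delayed by $k=0,\dots,L-1$. After division by $h^{d_i}$, these responses converge in $L^2(0,L)$ to the linearly independent functions $\mu_i(\theta-k)_+^{d_i}/d_i!$. Hence $x_0^\tra\Gamma x_0$ is at least the minimum of the problem (\ref{spl}) restricted to $[0,L]$. As $L\to\infty$, the minimisers are bounded in $L^2$ on each fixed interval, so by independence each of their coefficients is bounded. A diagonal subsequence gives $\psi_i\in\gS_{d_i}$ with $\|C_0x_0+\sum_i\mu_i\psi_i\|^2\le x_0^\tra\Gamma x_0$.

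Conversely, let $Y=C_0x_0+\sum_i\mu_i\psi_i\in L^2$ with $\psi_i\in\gS_{d_i}$. Write $C_0x_0=\sum_ia_i\mu_i$ and put $\chi_i(t)=a_i+\psi_i(t/h)$ for $t\ge0$. By independence, $\|\chi_i\|=O(h^{1/2})$. Since $\chi_i$ is piecewise polynomial on a uniform grid, its derivatives up to order $d_i$ are in $L^2$. Let $b_i$ be the $i$-th column of $B$, set the inactive inputs to zero, and define
\[
u_i^\circ=\chi_i^{(d_i)},\qquad x^\circ=\sum_i\sum_{j=0}^{d_i-1}A^jb_i\,\chi_i^{(d_i-1-j)},\qquad f=\sum_iA^{d_i}b_i\,\chi_i .
\]
The input $u^\circ$ is held, and
\[
\dot x^\circ=Ax^\circ+Bu^\circ-f,\qquad C_0x^\circ+D_0u^\circ=Y(t/h),\qquad x^\circ(0)=\xi=\sum_{d_i\ge1}a_iA^{d_i-1}b_i .
\]
Add the pair given by Lemma \ref{lemjack} for this $f$ and $g=0$. We obtain an admissible held trajectory from $\xi$ with $\|y\|\le h^{1/2}\|Y\|+O(h^{3/2})$. Thus $\xi^\tra\Gamma\xi\le\|Y\|^2$. Finally $C_0(x_0-\xi)=\sum_{d_i=0}a_i\mu_i\in\ima D_0$, so $x_0-\xi\in\ker\Delta=\ker\Gamma$. This proves (\ref{spl}).

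{\bf (2).} The $\mu_i$ are independent by the choice of basis. The case $r=0$ would give $p=\rank R$, which is excluded. Hence $D_0=0$ and $\Delta=C_0^\tra C_0$. The sum $\sum_i\mu_i\psi_i$ ranges over $\gS_r^p$, so (\ref{spl}) splits into $p$ scalar problems. By Lemma \ref{lemspline} its value is $\kappa_r|C_0x_0|^2$.

{\bf (3).} From $\Pi\ge0$ and $\Pi_{X_0}\ge0$ we get $ST_2=S_{X_0}T_2=0$, so $X_0B_2=0$. Let $M=C_0B_2$ and $N=(I-D_0D_0^\dagger)M$. Then $M^\tra M=Q_2$ and $N^\tra N=\Lambda_2>0$. Hence the inputs in $\ker R$ have relative degree one, part (1) applies, and $\ima N=(\ima D_0)^\perp$. The solution of $Nw_0=(I-D_0D_0^\dagger)C_0x_0$ is $w_0=\Lambda_2^{-1}B_2^\tra\Delta x_0$.

The functions in (\ref{spl}) are exactly the sums $D_0v+Mw$, where $v$ is piecewise constant and $w$ is continuous and piecewise linear on the unit grid, with $w(0)=w_0$. Write $w_k=w(k)$. Minimising over $v$ on each interval leaves
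\[
\sum_{k\ge0}\Big(\Big|N\,\frac{w_k+w_{k+1}}2\Big|^2+\frac1{12}\,|M(w_{k+1}-w_k)|^2\Big).
\]
The geometric mean commutes with congruence, so we may assume that $\Lambda_2=I$ and that $Q_2/12$ is diagonal. For a scalar component with diagonal entry $a^2$, $a>0$, the $k$-th term equals
\[
\Big(\frac{w_k+w_{k+1}}2+a\,(w_{k+1}-w_k)\Big)^2+a\,(w_k^2-w_{k+1}^2).
\]
A finite cost forces $w_k\to0$, and the squares vanish along the decaying sequence $w_{k+1}=\frac{2a-1}{2a+1}w_k$. The scalar minimum is therefore $a\,w_0^2$, and the total is $w_0^\tra(\Lambda_2\#Q_2)w_0/\sqrt{12}$. If $S=0$, then $Q_2=\Lambda_2$, and $w_0^\tra\Lambda_2w_0=|Nw_0|^2=x_0^\tra\Delta x_0$.
\end{proof}

The last result of this section identifies the possible exponents and the slowest convergence for a given order.

\begin{proposition}
Under (A1) and (A2) we have $\alpha\ge1/n$, and equality is attained for every $n$. Every rational number in $(0,1]$ is the exponent of a two-input system that satisfies (A1) and (A2) and for which CGCARE($\Sigma$) has no symmetric solution.
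\end{proposition}

\begin{proof}
Let $\gI$ be basic and $i\in\gI$. Since $\det(sI-A)\det W_\gI(s)$ is a non-zero polynomial, $\delta(\gI)\le n$. If $\delta(\gI\setminus\{i\})\ge1$, the ratio in (\ref{alpha}) is at least $1/n$. If $d_i\ge1$, it is at least $2/(n+1)\ge1/n$. In the remaining case all inputs in $\gI$ have relative degree zero, so $\delta(\gI)=0$ and the ratio is $1$.

Given integers $1\le j\le k$, consider two chains of integrators and a running cost,
\[
\xi^{(j-1)}=u_1,\qquad \zeta^{(k)}=u_2,\qquad \big(\xi+\zeta^{(k-j)}\big)^2+\zeta^2 ,
\]
where $\xi=u_1$ if $j=1$. The system is reachable and has order $j+k-1$. If both squares vanish identically, so do the state and the input. Hence the matrix in (A2) has full column rank for every $\omega$. The transfer matrix to the two squared quantities is
\[
\begin{bmatrix}s^{-(j-1)}&s^{-j}\\0&s^{-k}\end{bmatrix}.
\]
Thus $p=2>\rank R$, and CGCARE($\Sigma$) has no symmetric solution. We have $d_1=j-1$, $d_2=j$ and $\delta(\{1,2\})=j+k-1$, so
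\[
\alpha=\min\Big\{\frac jk,\ \frac{j+1}{k+1}\Big\}=\frac jk .
\]
The choice $j=1$, $k=n$ gives $\alpha=1/n$ for a system of order $n$.
\end{proof}

\section{Concluding remarks}

Under (A1) and (A2), the solvability of the CGCARE can be read from the discrete equations obtained by sampling: it is equivalent to $X_h-X_0=O(h^2)$, and already follows from $X_h-X_0=o(h)$. When the CGCARE is unsolvable, formula (\ref{alpha}) gives the exact order of the loss. In the cases of Theorem \ref{thconst}(2) and (3), the residual gives its leading coefficient.

Two questions remain open. When the vectors $\mu_i$ are dependent, and in particular when $\alpha<1$, we have proved that $\Gamma$ exists and is non-zero, but we have not computed it. Also, assumption (A2) is used to construct the stable right inverse in Lemma \ref{leminv}, and the effect of imaginary invariant zeros on the exponent is not covered here.

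\end{document}
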